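\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\newcommand{\Id}{{\rm Id}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{On the worst case of deg-det algorithms for weighted linear matroid intersection and its extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the number of iterations of the algorithm {\bf Deg-Det} for the degree of the determinant of an $n\times n$ symbolic matrix. Furue and Hirai specialized it to an $O(mn^3\log n)$ time algorithm for weighted linear matroid intersection, which postpones Gaussian eliminations until they are needed. We construct instances on which their algorithm makes $\Theta(n^3)$ iterations and row operations and takes $\Omega(mn^3)$ time. On the same instances, every augmenting path has at most three nodes, and Frank's algorithm with ordinary pivoting makes fewer than $n$ row operations. We then allow one coefficient matrix of higher rank. For such inputs, {\bf Deg-Det} needs $\Omega(n^3)$ expected iterations with any subroutine that sees only leading terms. It also needs $\Omega(n^3)$ iterations with any block diagonal transformations, even if they are chosen with full knowledge of the input. Both bounds are tight.
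\end{abstract}

\section{Introduction}
Many weighted combinatorial optimization problems ask, in algebraic terms, for the degree in $t$ of the determinant of a matrix
\begin{equation}\label{eqn:M}
M=\sum_{i=1}^m A_i x_i t^{c_i},
\end{equation}
where $A_i\in\QQ^{n\times n}$, $c_i\in\ZZ$, and $x_i$ are variables. If every $A_i=a_ib_i^\top$ has rank one, then $\deg_t\det M$ is the maximum weight of a common base of the matroids represented by $A=(a_1\ \cdots\ a_m)$ and $B=(b_1\ \cdots\ b_m)$.

Hirai~\cite{Hirai} gave a generic algorithm, {\bf Deg-Det}, for the noncommutative version of this degree. One iteration solves an unweighted problem for the leading term of the matrix, applies constant row and column transformations $K,L$, and multiplies some rows and columns by powers of $t$. The matrices $K,L$ are far from unique, and the number of iterations depends on their choice.

For weighted linear matroid intersection, Furue and Hirai~\cite{FH} found a choice that needs $O(n^3)$ iterations and $O(mn^3\log n)$ time. Their algorithm, {\bf Deg-Det-WMI}, behaves like Frank's weight splitting algorithm~\cite{Frank}, except that it eliminates an entry only when the entry reaches the leading term. They argued that it therefore makes fewer eliminations than the usual implementation of Frank's algorithm. They left a sharper analysis to future work, suggesting Cunningham's estimate~\cite{Cunningham} of the lengths of augmenting paths as a tool.

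We show that the cubic bound cannot be improved, in two senses.
\begin{itemize}
\item We give $0,1$-matrices $A,B$ on which {\bf Deg-Det-WMI} makes $\Omega(n^3)$ iterations and row operations, and takes $\Omega(mn^3)$ time (Theorem~\ref{thm:wmi}). Thus the analysis in \cite{FH} is tight up to the factor $\log n$. All augmenting paths have at most three nodes, so no estimate of their lengths can help. Frank's algorithm with ordinary pivoting makes fewer than $n$ row operations on this input (Theorem~\ref{thm:frank}). Hence postponing eliminations can multiply their number by $\Omega(n^2)$.

\item We give matrices (\ref{eqn:M}), with all $A_i$ but one of rank one, on which two general classes of implementations of {\bf Deg-Det} need $\Omega(n^3)$ iterations. In the first class, $K,L$ are arbitrary and come from any randomized subroutine that sees the present and past leading terms but no lower order terms; the bound is in expectation (Theorem~\ref{thm:blackbox}). In the second, $K,L$ are block diagonal as in \cite{FH}, but may depend on the whole input (Theorem~\ref{thm:commuting}). Both classes contain a rule that needs at most $n^3+n$ iterations for every matrix (\ref{eqn:M}) (Proposition~\ref{prop:upper}).
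\end{itemize}
The first result comes from fill-in: a single exchange in the common independent set creates $\Omega(n^2)$ nonzero entries, which are then removed one per iteration. The second comes from a construction that forces every execution of {\bf Deg-Det} along a prescribed trajectory, in which we hide $\Omega(n^3)$ independent numbers.

The coefficient of higher rank is essential to our proof of the second result. We do not know whether some other choice of $K,L$ achieves $o(n^3)$ iterations when all $A_i$ have rank one. Our bounds also leave open the rules that both read lower order terms and use non-block-diagonal $K,L$.

\paragraph{Related work.}
{\bf Deg-Det} descends from Murota's combinatorial relaxation~\cite{Murota}. Its version with unit steps has an exact iteration count, given by a distance in a Euclidean building~\cite{Hirai}. That count depends on the size of the weights and does not bound the number of long steps from below. Oki~\cite{Oki} gave another pseudo-polynomial algorithm for the noncommutative degree, and Hirai and Ikeda~\cite{HI} gave a polynomial one for (\ref{eqn:M}) by cost scaling. These algorithms are outside the scope of our lower bounds.

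Hirai, Iwamasa, Oki, and Soma~\cite{HIOS} obtained a strongly polynomial specialization of {\bf Deg-Det} for all matrices (\ref{eqn:M}), using long steps and extremal zero submatrices. Proposition~\ref{prop:upper} rests on their idea, and is included to show that our lower bounds have the right order. We know of no earlier superquadratic lower bound for {\bf Deg-Det-WMI}, or for either class above as a whole. The counting in Theorem~\ref{thm:commuting} uses the standard bound on zero patterns of polynomials~\cite{Heintz,RBG}.

\paragraph{Organization.}
Section~\ref{sec:pre} recalls the two algorithms. Section~\ref{sec:wmi} treats {\bf Deg-Det-WMI} and compares it with Frank's algorithm. Section~\ref{sec:general} proves the general lower bounds and the matching upper bound. We work over $\QQ$, and measure running time by arithmetic operations.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
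Let $[n]:=\{1,\ldots,n\}$ and $\xi^+:=\max(\xi,0)$. For $I\subseteq[n]$, we write $I^c$ for its complement, ${\bf 1}_I$ for its characteristic vector, and $\QQ^I$ for its coordinate subspace. The submatrix of $C$ with rows $I$ and columns $J$ is $C[I,J]$, and $C[J]$ consists of the columns $J$. For $\alpha\in\ZZ^n$, let $(t^\alpha):={\rm diag}(t^{\alpha_1},\ldots,t^{\alpha_n})$.

For a matrix or vector $W$ of rational functions, $\deg_t W$ is the maximum degree of its entries. We call $W$ {\em proper} if $\deg_t W\le0$. Its {\em leading term} $W^0$ is then its value at $t=\infty$. A square proper matrix is {\em biproper} if its inverse is proper, or equivalently, if its determinant has degree $0$. Multiplication by a biproper matrix preserves $\deg_t$.

\subsection{Algorithm {\bf Deg-Det}}
The input is $M=\sum_i M_ix_i$ with $M_i\in\QQ(t)^{n\times n}$, normalized so that $\deg_t M=0$. We use the formulation in \cite[Section 2.2]{FH}.
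\begin{description}
\item[Algorithm: Deg-Det]
\item[0:] Let $P:=\Id$ and $Q:=\Id$.
\item[1:] Choose nonsingular $K,L\in\QQ^{n\times n}$ and $I,J\subseteq[n]$ that maximize $|I|+|J|$ subject to $(K(PMQ)^0L)[I,J]=O$.
\item[2:] If $|I|+|J|\le n$, output $-\deg_t\det P-\deg_t\det Q$.
\item[3:] Let $P\leftarrow(t^{\kappa{\bf 1}_I})KP$ and $Q\leftarrow QL(t^{-\kappa{\bf 1}_{J^c}})$ for the largest integer $\kappa$ that keeps $PMQ$ proper, and go to step 1. If $\kappa$ is unbounded, output $-\infty$.
\end{description}
If the last leading term is nonsingular, as in all our instances, then the output equals $\deg_t\det M$.

A {\em run} is an execution with any admissible choices in step 1, and an {\em iteration} is an execution of step 3. We view an iteration as $\kappa$ unit steps, each taking one unit of {\em time}. Let $(P_\tau,Q_\tau)$ be the pair on arrival at time $\tau$. The run {\em stops} at $\tau$ if it executes step 1 at that time. For $\tau>0$, this happens precisely when $(P_\tau MQ_\tau)^0[I,J]\ne O$ for the current $I,J$. Every stop at a positive time is the end of an iteration.

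A pair $(U,V)$ of subspaces of $\QQ^n$ is {\em vanishing} for $C=\sum_iC_ix_i$ if $u^\top C_iv=0$ for all $u\in U$, $v\in V$, and $i$. It is {\em maximum} if its {\em size} $\dim U+\dim V$ is as large as possible. In step 1, the rows $I$ of $K$ and the columns $J$ of $L$ span a maximum vanishing pair of $(PMQ)^0$. If $(U,V)$ and $(U',V')$ are maximum, then so are $(U\cap U',V+V')$ and $(U+U',V\cap V')$, by the dimension formula. Hence there is a unique maximum pair with inclusion-wise smallest $U$, which we call the {\em least} one.

The two classes in the introduction are defined as follows.
\begin{itemize}
\item In a {\em black-box implementation}, step 1 is answered by a possibly randomized procedure of unlimited running time. It is given the weights, the leading terms met so far, its own earlier answers, and the earlier step lengths.
\item A run is {\em commuting} if it keeps $P=(t^\alpha)G$ and $Q=H(t^\beta)$ with constant $G,H$, and always chooses $K$ commuting with $(t^\alpha)$ and $L$ commuting with $(t^\beta)$. We call $\alpha_k$ and $\beta_\ell$ {\em levels}. The condition says that $K,L$ are block diagonal with one block for each level.
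\end{itemize}

\subsection{Algorithm {\bf Deg-Det-WMI}}
Suppose that $A_i=a_ib_i^\top$ and $\max_ic_i=0$. The algorithm of \cite{FH} produces a commuting run, and applies $K,L^\top$ directly to $A,B$. The {\em slack} of an element $i\in[m]$ is
\[
-c_i-\max\{\alpha_k\mid (a_i)_k\ne0\}-\max\{\beta_\ell\mid(b_i)_\ell\ne0\}\ \ (\ge0).
\]
If it is zero, then $i$ is {\em tight}, and $a_i^0,b_i^0$ are obtained from $a_i,b_i$ by keeping only the entries that attain these maxima. Otherwise $a_i^0=b_i^0={\bf 0}$. These vectors form matrices $A^0,B^0$.

A matrix is {\em $X$-diagonal} if its columns in $X$ are distinct unit vectors. Each $j\in X$ then {\em uses} one row, and the other rows are {\em free}. For $X$-diagonal $A^0,B^0$, the {\em residual graph} on $[m]$ is defined as follows. An element $i\notin X$ is a {\em source} if $a_i^0$ is nonzero in a free row, and a {\em sink} if $b_i^0$ is nonzero in a free row. For $j\in X$, there is an arc $(j,i)$ if $i$ is not a source and $a_i^0$ is nonzero in the row used by $j$. There is an arc $(i,j)$ if $i$ is not a sink and $b_i^0$ is nonzero in the row used by $j$.
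\begin{description}
\item[Algorithm: Deg-Det-WMI]
\item[0:] Let $X:=\emptyset$ and $\alpha:=\beta:={\bf 0}$.
\item[1:] If $|X|=n$, terminate. Otherwise make $A^0,B^0$ $X$-diagonal by Gaussian elimination, applying the row operations to $A,B$.
\item[2:] If there is a path from a source to a sink, replace $X$ by its symmetric difference with the node set of a shortest such path, and go to step 1.
\item[3:] Let $R$ be the set of elements of $X$ reachable from sources. Let $I$ consist of the rows of $A$ that are free or used by $R$, and let $J^c$ consist of the rows of $B$ used by $R$. Let $\alpha\leftarrow\alpha+\kappa{\bf 1}_I$ and $\beta\leftarrow\beta-\kappa{\bf 1}_{J^c}$ for the largest $\kappa$ keeping all slacks nonnegative. Go to step 1.
\end{description}
We omit the test for singularity, since our instances have a common base. As usual, the elimination adds a multiple of a row to another row only to clear a nonzero entry of $A^0[X]$ or $B^0[X]$. We count only these additions as {\em row operations}.

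\section{Weighted linear matroid intersection}\label{sec:wmi}
\subsection{Construction}
The instance has two groups of rows, $e_1,\ldots,e_h$ and $f_0,f_1,\ldots,f_h$, whose levels overtake each other $h$ times. Before each overtaking, one new element of $X$ brings a nonzero entry into every row $e_\ell$. This entry is cleared by row $f_0$. But row $f_0$ contains $h$ entries whose elimination has been postponed, and they are copied to row $e_\ell$.

Let $h\ge2$ and $n:=5h+2$. Define
\[
D:=h^2+h+2,\qquad \lambda_k:=(k+1)h+1,\qquad \tau_j:=(3j-2)D.
\]
Let $\theta_j\in\{0,1\}$ be the parity of $j$, and let $\delta_j:=\theta_j-\theta_{j-1}\in\{1,-1\}$. We identify each row with its unit vector. With $j,k,\ell$ ranging over $[h]$, the $n$ rows are
\[
A:\ e_\ell,\ f_0,\ f_k,\ p_j,\ q_j,\ r_j,\ s,\qquad
B:\ \bar e_\ell,\ \bar f_k,\ w_j,\ w_{h+1},\ \bar p_j,\ \bar q_j,\ \bar s .
\]
Let $e:=e_1+\cdots+e_h$. There are $9h+2$ elements, where $j,k,\ell\in[h]$ unless indicated otherwise:
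\[
\begin{array}{l|l|l|l}
\mbox{element} & a & b & -c\\ \hline
y_\ell\ (\ell<h) & e_\ell & \bar e_\ell & \ell-1\\
y_h & e & \bar e_h & h-1\\
u_k & f_k+f_0 & \bar f_k & \lambda_k\\
z_j\ (j\in[h+1]) & f_0+\theta_je & w_j & \lambda_0+(j-1)D\\
p_j^+ & p_j & \bar e_1+\cdots+\bar e_h & \tau_j-(j-1)D\\
p_j^- & p_j & \bar p_j & \tau_j+D\\
q_j^+ & q_j & \bar f_1+\cdots+\bar f_h & \tau_j+D-(j-1)D\\
q_j^- & q_j & \bar q_j & \tau_j+2D\\
r_j^+ & r_j & w_j & \tau_j+2D\\
s_j^+ & s & w_j & \tau_j+2D+1\\
s^- & s & \bar s & \tau_{h+1}+2
\end{array}
\]
The elements marked $+$ make certain levels rise, and those marked $-$ end the rise.

\subsection{Analysis}
For $j\in[h]$ and $\nu\in[3]$, {\em stage} $(j,\nu)$ is the time interval $[\tau_j+(\nu-1)D,\ \tau_j+\nu D)$. Let $\varphi_\nu(\tau)$ be the length of the part of $[0,\tau]$ covered by the stages $(j,\nu)$, $j\in[h]$. For $j\in[h]$, let $\psi_j(\tau)$ be the length of the part of $[0,\tau]$ covered by stage $(j,3)$ and $[\tau_{j+1}+1,\infty)$. We will show that the levels at time $\tau$ are
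\begin{equation}\label{eqn:levels}
\begin{aligned}
\alpha(e_\ell)&=\min(\tau,\ell-1)+\varphi_1, &\quad \beta(\bar e_\ell)&=-\varphi_1,\\
\alpha(f_k)&=\min(\tau,\lambda_k)+\varphi_2, & \beta(\bar f_k)&=-\varphi_2,\\
\alpha(r_j)&=\min(\tau,\tau_j+2D)+\psi_j, & \beta(w_j)&=-\psi_j,\\
\alpha(f_0)&=\min(\tau,\lambda_0)+\varphi_3, & \alpha(s)&=\tau,\\
\alpha(p_j)&=\min(\tau,\tau_j+D), & \alpha(q_j)&=\min(\tau,\tau_j+2D)
\end{aligned}
\end{equation}
for $j,k,\ell\in[h]$, with $\beta=0$ on the other rows. According to these formulas, $e_\ell$ overtakes $f_k$ at the times
\[
\tau(j,k,\ell):=\tau_j+\lambda_k-\ell+1\qquad(j,\ell\in[h],\ 0\le k\le h).
\]
For each $j$, these times are distinct and run through $\tau_j+2,\ldots,\tau_j+D-1$.

\begin{Lem}\label{lem:trace}
{\bf Deg-Det-WMI} terminates at time $\tau_{h+1}+2$, and the following holds:
\begin{itemize}
\item[{\rm (1)}] The levels are given by {\rm(\ref{eqn:levels})}.
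\item[{\rm (2)}] Each of $y_\ell,u_k,z_1,p_j^-,q_j^-,s^-$ enters $X$ by a one-node path, at the time equal to its value $-c$. At time $\tau_{j+1}$ $(j\in[h])$, $X$ is augmented along $(r_j^+,z_j,z_{j+1})$. There are no other augmentations.
\item[{\rm (3)}] At time $\tau(j,0,\ell)$, $\delta_j$ times row $f_0$ is subtracted from row $e_\ell$. At time $\tau(j,k,\ell)$ with $k\ge1$, $\delta_j$ times row $f_k$ is added to row $e_\ell$. There are no other row operations.
\end{itemize}
\end{Lem}
\begin{proof}
All the times in (2) and (3) are distinct. We assume the statements up to the arrival at an integer time $\tau$, and determine what the algorithm does next.

{\em Matrices.} The operations in (3) change only the rows $e_\ell$, and only in the columns $z_i,u_k$. After $j$ subtractions of row $f_0$, the entry $(e_\ell,z_i)$ equals $\theta_i-\theta_j$. The entry $(e_\ell,u_k)$ equals $-\delta_j$ between the operations at $\tau(j,0,\ell)$ and $\tau(j,k,\ell)$, and is zero otherwise.

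{\em Slacks.} Row $e_\ell$ occurs in $u_k$ only while $\alpha(e_\ell)\le\alpha(f_k)$. Also $\alpha(f_0)\le\alpha(f_k)$, strictly for $\tau\ge\lambda_k$, since $\varphi_3\le\varphi_2$. Substituting (\ref{eqn:levels}), we obtain:
\begin{itemize}
\item Each of $y_\ell,u_k,p_j^-,q_j^-,r_j^+,s^-$ has slack $(-c-\tau)^+$.
\item The slack of $p_j^+$ is positive before stage $(j,1)$, zero during it, and nonnegative later. The same holds for $q_j^+$ and stage $(j,2)$.
\item The slack of $s_j^+$ is positive before $\tau_{j+1}+1$, and zero from then on.
\end{itemize}
Consider $z_j$. Before its entering time in (2), the rows $f_0,e_1,\ldots,e_h$ have levels below $\lambda_0+(j-1)D$, so its slack is positive. While it is in $X$, we have $\alpha(f_0)+\beta(w_j)=\lambda_0+(j-1)D$, and $e_\ell$ occurs in it only as long as $\alpha(e_\ell)\le\alpha(f_0)$. So it is tight. For $j\le h$, it leaves $X$ at $\tau_{j+1}$. The maximum level of $f_0,e_1,\ldots,e_h$ is then constant for two units of time, whereas $\beta(w_j)$ decreases at rate one from $\tau_{j+1}+1$ on. Hence $z_j$ is tight until $\tau_{j+1}+1$, and has positive slack later.

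{\em Step 1.} Every tight element has $b^0=b$, which is a unit vector for the elements of $X$. Its vector $a^0$ is $e_\ell$ for $y_\ell$, $f_k$ for $u_k$, $f_0$ for $z_j$, and $a$ for the others. The only exception occurs on arrival at $\tau(j,k,\ell)$. Then $a^0=f_0+\delta_je_\ell$ for $z_j$ if $k=0$, and $a^0=f_k-\delta_je_\ell$ for $u_k$ if $k\ge1$. Since $y_\ell\in X$ has $a^0=e_\ell$, step 1 makes the operation in (3). (Exchanging the two pivots would give the same matrix, up to the names of the two rows.) At all other times no operation is needed, also after the augmentations in (2).

{\em Step 2.} A sink exists only at the times in (2), and it is unique. It is either a source itself, or it is $z_{j+1}$ at time $\tau_{j+1}$. In the latter case, the only arc entering $z_{j+1}$ comes from $z_j$, and the only arc entering $z_j$ comes from the source $r_j^+$. This gives (2).

{\em Step 3.} After a possible augmentation, the sources and their leaving arcs are
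\[
\begin{array}{ll}
p_j^+\to y_1,\ldots,y_h\ \mbox{ in stage }(j,1),\quad & q_j^+\to u_1,\ldots,u_h\ \mbox{ in stage }(j,2),\\
r_j^+\to z_j\ \mbox{ in stage }(j,3), & s_j^+\to r_j^+\ \mbox{ for }\tau\ge\tau_{j+1}+1 .
\end{array}
\]
No arc leaves the heads of these arcs, because no other tight element has $a^0$ in the rows they use. So these heads form $R$, and $I,J$ give the slopes of (\ref{eqn:levels}) on $[\tau,\tau+1]$.

It remains to see that the run stops at every time at which an action or a change of slopes is claimed. At the times in (2), at $\tau_1$, and at $\tau_{j+1}+1$, a slack has just reached zero (or $\tau=0$), and one more unit step would make it negative. At $\tau(j,k,\ell)$, one more unit step without elimination would lift $e_\ell$ above $f_k$, and make the slack of $z_j$ or $u_k$ negative.
\end{proof}

Thus there are $h^2(h+1)$ distinct stops with a row operation. For $m\ge2n$, add $m-(9h+2)\ge m/10$ elements with $a=f_0+f_1+\cdots+f_h$, $b=\bar s$, and $-c=\tau_{h+1}+3$. They never become tight, so the run is unchanged. Every row operation changes an entry in each new column. Hence it costs $\Omega(m)$ even if zero entries are skipped. We have proved:

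\begin{Thm}\label{thm:wmi}
Let $n=5h+2$ with $h\ge2$, and let $m\ge2n$. There are $A,B\in\{0,1\}^{n\times m}$ with a common base, and integer weights of absolute value $O(n^3)$, on which {\bf Deg-Det-WMI} makes more than $h^3$ iterations, more than $h^3$ row operations, and $\Omega(mn^3)$ arithmetic operations. Every augmenting path in this run has at most three nodes.
\end{Thm}

\subsection{Comparison with Frank's algorithm}
Frank's algorithm finds a common independent set of maximum weight for each cardinality $1,2,\ldots,n$ in turn. By {\em ordinary pivoting} we mean the implementation that keeps the whole matrices $A,B$ $X$-diagonal, by one pivot in each matrix for each element entering $X$.

\begin{Thm}\label{thm:frank}
On the instance of Theorem~\ref{thm:wmi}, Frank's algorithm with ordinary pivoting makes $4h<n$ row operations.
\end{Thm}
\begin{proof}
We first show that each set $X$ in Lemma~\ref{lem:trace} is the unique optimum of its cardinality. Consider the matrices and levels half a unit of time after $X$ arises, or at the final time if $|X|=n$. The free rows of $A$ have level $\tau$, and those of $B$ have level $0$. These are the largest levels. If $|X|<n$, then all used rows of $A$ have levels less than $\tau$.

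Let $X'$ be a common independent set with $|X'|=|X|$. By independence, there are injections $\pi,\pi'$ from $X'$ to the rows with $(a_i)_{\pi(i)}\ne0\ne(b_i)_{\pi'(i)}$. Then
\[
\sum_{i\in X'}c_i\ \le\ -\sum_{i\in X'}\bigl(\alpha_{\pi(i)}+\beta_{\pi'(i)}\bigr)\ \le\ \sum_{i\in X}c_i .
\]
Suppose that equality holds. Then $\pi(X')$ is the set of used rows of $A$, and $(a_i^0)_{\pi(i)}\ne0$ for all $i\in X'$. Only one tight element has $a^0$ in a used row $e_\ell$, $f_k$ $(k\ge1)$, or $r_j$. Therefore $X$ and $X'$ contain the same elements $y_\ell,u_k,r_j^+$. Any other tight element outside $X$ is $p_j^+$, $q_j^+$, $s_j^+$, or a former member $z_j$ of $X$. Its vector $b$ is spanned by those of the common elements just found, so it is not in $X'$. Hence $X'=X$.

Thus Frank's algorithm produces the sets in Lemma~\ref{lem:trace}~(2). Their columns in $B$ are unit vectors, so $B$ needs no operation. For $A$, identify elements with their columns. The pivot for $y_h$ takes $h-1$ operations, that for $z_1=f_0+y_h$ takes one, that for $u_k=f_k+z_1-y_h$ takes two, and that for $z_{j+1}=z_j\pm y_h$ takes one. The others take none. The total is $(h-1)+1+2h+h=4h$.
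\end{proof}

\section{General implementations of {\bf Deg-Det}}\label{sec:general}
\subsection{Prescribing a trajectory}
A {\em schedule} of dimension $d$ consists of integers $0=\tau_0<\tau_1<\cdots<\tau_g$, sets $I_j\subseteq[d]$, and nonsingular matrices $G_j\in\QQ^{d\times d}$ for $j\in[g]$. The interval $[\tau_{j-1},\tau_j]$ is {\em segment} $j$. Define $\gamma(\tau)\in\ZZ^d$ by $\gamma(0):={\bf 0}$ and $\gamma(\tau+1):=\gamma(\tau)+{\bf 1}_{I_j}$ for $\tau_{j-1}\le\tau<\tau_j$. We require that
\begin{equation}\label{eqn:compatible}
(t^{\gamma(\tau_j)})\,G_{j+1}G_j^{-1}\,(t^{-\gamma(\tau_j)})\ \mbox{ is biproper}\qquad(1\le j<g).
\end{equation}

With a schedule we associate a matrix $M$ of size $n=d+3g$. Its rows are $[d]$ and $r_j,r_j',r_j''$ $(j\in[g])$, and its columns are $[d]$ and $w_j,w_j',w_j''$ $(j\in[g])$. The new symbols also denote unit vectors, and $\varepsilon_k$ is the $k$-th unit vector of $\QQ^d\subseteq\QQ^n$. The matrix $M$ is the sum of the following terms, each multiplied by its own variable:
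\begin{itemize}
\item[(T1)] $\Id_d:=\sum_{k\in[d]}\varepsilon_k\varepsilon_k^\top$;
\item[(T2)] $(G_j^{-1}\varepsilon_k)\,w_j^\top\,t^{-\gamma_k(\tau_j)}$ for $j\in[g]$ and $k\in[d]\setminus I_j$;
\item[(T3)] $r_j\,(\varepsilon_k^\top G_j)\,t^{\gamma_k(\tau_j)-\tau_j}$ for $j\in[g]$ and $k\in I_j$;
\item[(T4)] $r_jw_j'^\top t^{-\tau_j}$, $r_jw_j''^\top t^{-\tau_j}$, $r_j'w_j^\top t^{-\tau_j}$, and $r_j''w_j^\top t^{-\tau_j}$ for $j\in[g]$;
\item[(T5)] $r_j''w_j''^\top t^{-\tau_g}$ for $j\in[g]$.
\end{itemize}
Then $M$ has the form (\ref{eqn:M}), $\deg_tM=0$, and all terms but (T1) have rank one.

For $\tau$ in segment $j$, define block diagonal matrices $P_\tau^*,Q_\tau^*$ as follows.
\begin{itemize}
\item $P_\tau^*$ is $(t^{\gamma(\tau)})G_j$ on $[d]$, $t^{\min(\tau,\tau_i)}$ on $r_i$, and $t^\tau$ on $r_i',r_i''$.
\item $Q_\tau^*$ is $G_j^{-1}(t^{-\gamma(\tau)})$ on $[d]$, $t^{-(\tau-\tau_i)^+}$ on $w_i$, and $1$ on $w_i',w_i''$.
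\end{itemize}
Call $(P,Q)$ and $(WP,QW')$ {\em equivalent} if $W,W'$ are biproper. By (\ref{eqn:compatible}), the two definitions at a common end of two segments are equivalent.

\begin{Lem}\label{lem:unique}
For $0\le\tau\le\tau_g$, the matrix $P_\tau^*MQ_\tau^*$ is proper. Its leading term is nonsingular for $\tau=\tau_g$. For $\tau_{j-1}\le\tau<\tau_j$, with the definition of segment $j$, the leading term has a unique maximum vanishing pair $(\QQ^{I^*},\QQ^{J^*})$, where
\begin{align*}
I^*&:=I_j\cup\{r_i\mid i\ge j\}\cup\{r_i',r_i''\mid i\in[g]\},\\
J^*&:=([d]\setminus I_j)\cup\{w_i\mid i\ge j\}\cup\{w_i',w_i''\mid i\in[g]\}.
\end{align*}
Its size is $2n-d-2(j-1)>n$.
\end{Lem}
\begin{proof}
For nonzero $a\in\QQ^d$, in each unit of time $\deg_tP_\tau^*a$ increases by $0$ or $1$, and $\deg_ta^\top Q_\tau^*$ decreases by $0$ or $1$. Comparing with time $\tau_i$, we get
\[
\deg_tP_\tau^*G_i^{-1}\varepsilon_k\le\gamma_k(\tau_i)+(\tau-\tau_i)^+,\quad
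\deg_t\varepsilon_k^\top G_iQ_\tau^*\le-\gamma_k(\tau_i)+(\tau_i-\tau)^+ .
\]
Hence the terms (T2) and (T3) become proper. The term (T1) stays $\Id_d$. The terms (T4) of index $i$ get degree $-(\tau_i-\tau)^+$, and the terms (T5) get degree $\tau-\tau_g$. So $P_\tau^*MQ_\tau^*$ is proper. At time $\tau_g$, a substitution of the variables turns the leading term into the permutation matrix $\Id_d+\sum_i(r_iw_i'^\top+r_i'w_i^\top+r_i''w_i''^\top)$.

Let $\tau_{j-1}\le\tau<\tau_j$ and $\rho:=d+2(j-1)$. We have
\begin{equation}\label{eqn:step}
P_{\tau+1}^*=(t^{{\bf 1}_{I^*}})P_\tau^*,\qquad Q_{\tau+1}^*=Q_\tau^*(t^{-{\bf 1}_{(J^*)^c}}).
\end{equation}
By the properness at time $\tau+1$, the pair $(\QQ^{I^*},\QQ^{J^*})$ is vanishing at time $\tau$. Its size is $d+4g+2(g-j+1)=2n-\rho$.

In segment $j$, the terms (T2) and (T3) of index $j$ become $\varepsilon_kw_j^\top$ and $r_j\varepsilon_k^\top$. Thus substitutions in the leading term yield every matrix
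\[
C=\Id_d+aw_j^\top+r_jb^\top+\sum_{i<j}(r_i\hat w_i^\top+\hat r_iw_i^\top)
\]
with $a\in\QQ^{[d]\setminus I_j}$, $b\in\QQ^{I_j}$, $\hat w_i\in\{w_i',w_i''\}$, and $\hat r_i\in\{r_i',r_i''\}$. Since $b^\top a=0$, the rank of $C$ is $\rho$. Any vanishing pair $(U,V)$ satisfies
\[
\dim V=\dim(V\cap\ker C)+\dim CV\le(n-\rho)+(n-\dim U).
\]
So the maximum size is $2n-\rho$, and a maximum pair has $V\supseteq\ker C$ for all such $C$. This kernel contains $w_j-a$, the vectors $w_i$ $(i>j)$, and all $w_i',w_i''$ other than the chosen $\hat w_i$. Varying $C$, we obtain $V\supseteq\QQ^{J^*}$. Left kernels give $U\supseteq\QQ^{I^*}$ in the same way. Both inclusions are equalities by the size.
\end{proof}

\begin{Prop}\label{prop:forced}
Every run of {\bf Deg-Det} on $M$ terminates at time $\tau_g$, and $(P_\tau,Q_\tau)$ is equivalent to $(P_\tau^*,Q_\tau^*)$ for $0\le\tau\le\tau_g$.
\end{Prop}
\begin{proof}
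We prove by induction the equivalence, together with the claim that each unit step uses a maximum vanishing pair. The equivalence is clear for $\tau=0$. Suppose that $\tau<\tau_g$, and let $(WP_\tau^*,Q_\tau^*W')$ be the pair at time $\tau$, after applying $K,L$ if the run stops. Here $W,W'$ are biproper, and the leading term is $W^0(P_\tau^*MQ_\tau^*)^0W'^0$.

If the run stops, its zero submatrix $[I,J]$ is maximum by step 1. Otherwise the zero submatrix is inherited from time $\tau-1$. It is still maximum, since the maximum size in Lemma~\ref{lem:unique} is nonincreasing. By uniqueness, the rows $I$ of $W^0$ span $\QQ^{I^*}$. Hence $|I|=|I^*|$ and $W^0[I,(I^*)^c]=O$. It follows that $(t^{{\bf 1}_I})W(t^{-{\bf 1}_{I^*}})$ is proper with determinant of degree $0$, and so it is biproper. The same argument applies to the columns of $W'$. Now (\ref{eqn:step}) gives the equivalence at $\tau+1$. At time $\tau_g$ the leading term is nonsingular, so the run terminates.
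\end{proof}

\subsection{Construction}
Let $h\ge2$ and $d:=2h$, and now put $D:=h^2+1$. Name the coordinates, and unit vectors, of $\QQ^d$ as $e_1,\ldots,e_h,f_1,\ldots,f_h$. Define $\lambda\in\ZZ^d$ by $\lambda_{e_\ell}:=\ell-1$ and $\lambda_{f_k}:=kh$. For an $h\times h$ matrix $N$, let
\[
G(N):=\begin{pmatrix}\Id&-N\\ O&\Id\end{pmatrix},\qquad\mbox{so that}\quad G(N)^{-1}f_k=f_k+\sum_\ell N_{\ell k}e_\ell .
\]
For a sequence ${\bf N}=(N^1,\ldots,N^h)$ of matrices in $[h]^{h\times h}$, consider the following schedule.
\begin{itemize}
\item The first segment has $I_1=\emptyset$, $G_1=\Id$, and $\tau_1=(h+1)D$.
\item In the next $2h-1$ segments, $G_j=\Id$ and $\gamma_k(\tau)=\min(\tau-\tau_1,\lambda_k)$ for all coordinates $k$. They end at time $\tau_1+h^2$ with $\gamma=\lambda$.
\item For $i\in[h]$, {\em round} $i$ starts at $\eta_i:=\tau_1+h^2+2(i-1)D$. It consists of two segments of length $D$, both with the matrix $G(N^i)$. The set $I_j$ is $\{e_1,\ldots,e_h\}$ in the first and $\{f_1,\ldots,f_h\}$ in the second.
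\end{itemize}
The matrix $G_j$ changes only at the times $\eta_i$, when $\gamma_{e_\ell}<\gamma_{f_k}$ for all $k,\ell$. Since $G(N')G(N)^{-1}=G(N'-N)$, the condition (\ref{eqn:compatible}) holds. Let $M({\bf N})$ be the associated matrix. We have $g=4h$ and $n=14h$. There are $O(n^2)$ terms, with integer entries of absolute value at most $h$ and weights of absolute value $O(n^3)$.

The function $\gamma$ and the weights do not depend on ${\bf N}$. All entries of $\gamma$ stay below $\tau_1$. In round $i$, the entry $\gamma_{e_\ell}$ overtakes $\gamma_{f_k}$ at
\[
\tau(i,k,\ell):=\eta_i+kh-\ell+1,
\]
which we call the {\em crossing time} of $N^i_{\ell k}$. These $h^3$ times are distinct and lie in the interiors of segments. The same is true of the times at which $\gamma_{f_k}$ overtakes $\gamma_{e_\ell}$. Hence, at each time from $\eta_1$ on, at most one pair of entries of $\gamma$ coincide.

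\subsection{Analysis}
We take the $h^3$ entries of ${\bf N}$ independently and uniformly from $[h]$.

\begin{Thm}\label{thm:blackbox}
For every black-box implementation of {\bf Deg-Det}, the expected number of iterations on $M({\bf N})$ is at least $h^3-h^2$, where $n=14h$.
\end{Thm}
\begin{proof}
Fix the random choices of the procedure and a crossing time $\tau=\tau(i,k,\ell)$. Let ${\bf N},{\bf N}'$ agree in all entries whose crossing time is less than $\tau$. We first claim that the two runs coincide until their arrival at time $\tau$.

Consider an entry with crossing time $\tau'=\tau(i',k',\ell')\ge\tau$. Write $e=e_{\ell'}$ and $f=f_{k'}$, and let $j$ be the segment containing $\tau'$. In this segment $\gamma_f$ is constant and $\gamma_e$ has slope one. Also $\gamma_e(\tau')=\gamma_f(\tau')$. So the entry appears linearly, in (T2) and (T3), as the coefficient of
\[
e\,w_j^\top t^{-\gamma_e(\tau')}\qquad\mbox{and}\qquad -r_jf^\top t^{\gamma_f(\tau')-\tau'}.
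\]
Multiply these matrices by the pair $(P_\sigma,Q_\sigma)$ of the run for ${\bf N}$, where $\sigma<\tau$. We have $G(N)e=e$ and $f^\top G(N)^{-1}=f^\top$ for every $N$. By Proposition~\ref{prop:forced}, the resulting degrees are
\[
\gamma_e(\sigma)-\gamma_e(\tau')\qquad\mbox{and}\qquad(\sigma-\gamma_f(\sigma))-(\tau'-\gamma_f(\tau')).
\]
Both are negative, because $\gamma_e(\sigma)$ and $\sigma-\gamma_f(\sigma)$ are nondecreasing in $\sigma$, and increase from $\tau'-1$ to $\tau'$. Thus $P_\sigma(M({\bf N})-M({\bf N}'))Q_\sigma$ has negative degree. The leading terms up to time $\sigma$ decide whether a run stops at $\sigma$ and what the procedure answers. The claim follows by induction on $\sigma$.

Suppose now that neither run stops at $\tau$. Then they share the matrix $P_{\tau+1}$. Let $a:=G(N^i)^{-1}f_k$ and $a':=G(N'^i)^{-1}f_k$. Proposition~\ref{prop:forced}, applied to each run, gives
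\[
\deg_tP_{\tau+1}a=\deg_tP_{\tau+1}a'=\gamma_{f_k}(\tau).
\]
The vector $a-a'$ is a combination of $e_1,\ldots,e_h$. If its coefficient of $e_\ell$ were nonzero, then $\deg_tP_{\tau+1}(a-a')\ge\gamma_{e_\ell}(\tau+1)=\gamma_{f_k}(\tau)+1$, a contradiction. Hence $N^i_{\ell k}=N'^i_{\ell k}$.

Therefore, given the entries with earlier crossing times, at most one value of $N^i_{\ell k}$ allows the run to pass $\tau$ without a stop. So it stops at $\tau$ with probability at least $1-1/h$. Summing over the crossing times proves the theorem.
\end{proof}

An algorithm that reads the whole input may prepare for later crossings in advance. For commuting runs we limit this saving by counting parameters. The {\em zero pattern} of a sequence of polynomials at a point is the set of indices of those vanishing there. We use the following fact~\cite{Heintz,RBG}: over any field, $p$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(1+p\Delta)^v$ zero patterns.

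\begin{Thm}\label{thm:commuting}
With probability tending to $1$ as $h\to\infty$, every commuting run of {\bf Deg-Det} on $M({\bf N})$ has more than $h^3/36$ iterations, where $n=14h$.
\end{Thm}
\begin{proof}
Let $T:=\lfloor h^3/36\rfloor$. We count the sequences ${\bf N}$ having a commuting run with at most $T$ iterations.

In such a run, write $P_\tau=(t^\alpha)G$, and give level $\alpha_k$ to the $k$-th column of $G^{-1}$. The columns of level at most $\xi$ span $\{a\in\QQ^n\mid\deg_tP_\tau a\le\xi\}$. By Proposition~\ref{prop:forced}, this subspace is the same as for $P_\tau^*$. Let $\tau\ge\eta_1$. In $P^*_\tau$, the rows $r_j,r_j',r_j''$ have levels at least $\tau_1$, and the entries of $\gamma$ are smaller. So the columns of level less than $\tau_1$ form a basis of $\QQ^d$, and their levels are the entries of $\gamma(\tau)$. Since levels never decrease, these columns keep their indices. We regard them as a $d\times d$ matrix $Y$.

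A stop replaces $G^{-1}$ by $G^{-1}K^{-1}$, which mixes only columns of equal level. At most one pair of columns of $Y$ have equal levels. Hence, up to scaling of columns, $Y$ always has the form
\[
Y_0Z_1Z_2\cdots Z_q\qquad(0\le q\le T).
\]
Here $Y_0$ is its value on arrival at $\eta_1$, and each of $Z_1,\ldots,Z_T$ is the identity outside one $2\times2$ principal submatrix.

At time $\eta_i+D$, the $h$ columns of $Y$ of lowest levels span the same space as the vectors $G(N^i)^{-1}f_k$ $(k\in[h])$. If $S$ is the set of these columns, then
\begin{equation}\label{eqn:recover}
N^i=Y[\{e_1,\ldots,e_h\},S]\ Y[\{f_1,\ldots,f_h\},S]^{-1}.
\end{equation}
Scaling of columns does not affect this formula.

The {\em type} of the run consists of the positions of the $2\times2$ submatrices and, for each round, the values of $q$ and $S$ in (\ref{eqn:recover}). There are at most $(2h)^{2T}((T+1)4^h)^h$ types. Fix one, and regard the $v=4h^2+4T$ free entries of $Y_0,Z_1,\ldots,Z_T$ as variables. By Cramer's rule, each entry of ${\bf N}$ is a quotient $F/F'$ of fixed polynomials of degree at most $h(T+1)$, evaluated at a point where $F'\ne0$. The zero pattern at this point of the $h^4$ polynomials $F-\xi F'$ $(\xi\in[h])$ determines ${\bf N}$. So one type accounts for at most $(1+h^5(T+1))^v\le h^{8v}$ sequences. For $h\ge4$, the total is at most
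\[
(2h)^{2T}\bigl((T+1)4^h\bigr)^h\,h^{32T+32h^2}\le h^{35T+O(h^2)}.
\]
This is a vanishing fraction of all $h^{h^3}$ sequences.
\end{proof}

\subsection{A matching upper bound}
Finally we show that the order $n^3$ is attained in both classes. As in \cite{HIOS}, the point is that extremal vanishing pairs change monotonically.

\begin{Prop}\label{prop:upper}
There is a black-box implementation of {\bf Deg-Det} whose run on every matrix {\rm(\ref{eqn:M})} is commuting and has at most $n^3+n$ iterations.
\end{Prop}
\begin{proof}
Always choose the least maximum vanishing pair $(U,V)$. Suppose that $P=(t^\alpha)G$ and $Q=H(t^\beta)$, with leading term $\sum_iC_ix_i$. The $(k,\ell)$-entry of $C_i$ is zero unless $\alpha_k+\beta_\ell+c_i=0$, and hence $(2^\alpha)C_i(2^\beta)=2^{-c_i}C_i$. By uniqueness of the least pair, $U$ and $V$ are invariant under $(2^\alpha)$ and $(2^\beta)$, respectively. So they split according to levels, and commuting $K,L$ can be chosen. The history determines $\alpha,\beta$, so this rule is black-box.

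Consider two consecutive iterations, with sets $I,J$ and $I',J'$. Let $C$ be the leading term in the first one after applying $K,L$, and let $C'$ be the next leading term. Then $C$ and $C'$ agree on $I\times J^c$ and on $I^c\times J$. Moreover $C'[I^c,J^c]=O$, and $C'[I,J]\ne O$ by the maximality of $\kappa$. Let $(U',V')$ be the least maximum pair of $C'$. Put $U_0:=U'\cap\QQ^{I^c}$ and $V_0:=V'\cap\QQ^{J^c}$, and let $U_1,V_1$ be the projections of $U',V'$ to $\QQ^I,\QQ^J$. Both $(U_1,\QQ^J+V_0)$ and $(\QQ^I+U_0,V_1)$ are vanishing for $C$. Hence
\[
\dim U_1+\dim V_0\le|I|,\qquad\dim U_0+\dim V_1\le|J|.
\]
Adding them gives $|I'|+|J'|\le|I|+|J|$. Thus the iterations fall into at most $n$ {\em phases} with constant $|I|+|J|$.

Within a phase both inequalities are equalities. Since $(\QQ^I,\QQ^J)$ is the least pair of $C$, we get $U_1=\QQ^I$ and $V_0=\{{\bf 0}\}$. The projections respect levels. So at each level, $I'$ has at least as many indices as $I$, and $J'$ has at most as many as $J$. After renaming indices of equal level, $I\subseteq I'$ and $J'\subseteq J$.

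The set $I$ grows at most $n$ times in a phase. Suppose that $I'=I$, and hence $J'=J$. Then, at the end of the first iteration, some $k\in I$ and $k'\notin I$ have equal levels, or the same holds for $J$. Indeed, otherwise the block diagonal form of the next $K,L$ gives $(U',V')=(\QQ^I,\QQ^J)$, contrary to $C'[I,J]\ne O$. Since $I$ only grows, the iterations of the phase in which $I$ separates $k,k'$ are consecutive, and $\alpha_k-\alpha_{k'}$ is strictly monotone along them. So each pair of rows occurs in this way at most once, and likewise each pair of columns. A phase therefore has at most $1+n+2\binom n2=n^2+1$ iterations.
\end{proof}

We end with an example showing that this bound depends on the form (\ref{eqn:M}). If rank-one coefficients may have binomial entries, then no choice of $K,L$ bounds the number of iterations in terms of $n$ and $m$.

\begin{Ex}
For an integer $N\ge3$, let
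\[
a:=\begin{pmatrix}1-t^{-1}\\ 1-t^{-N}\end{pmatrix},\qquad
M:=a\,(x_1\ \ x_2)+\begin{pmatrix}1&0\\0&0\end{pmatrix}x_3t^{-N^2}.
\]
This matrix is nonsingular. We show that every run has at least $\log_2N-1$ iterations.

Before time $N^2$, the term with $x_3$ does not reach the leading term. If $Q$ is constant and $(Pa)^0\ne{\bf 0}$, then step 1 must take $|I|=1$ and $|J|=2$, so $Q$ stays constant. The matrix $K$ makes the degree of one entry of $Pa$ negative, and $t^\kappa$ brings it back to $0$, provided that this entry is nonzero. All exponents in $Pa$ stay in $[-N,0]$, so in this case $\kappa\le N$.

We claim that, after $i$ iterations with $2^i<N$, the vector $Pa$ arises by substituting $y=t^N$ in a vector $F$ over $\QQ[t^{\pm1},y^{\pm1}]$ with two properties: its entries generate the ideal $(1-t^{-1},1-y^{-1})$, and its exponents of $t$ lie in $[-2^i,2^i]$. This holds for $i=0$. Suppose that it holds for $i$, and that $2^{i+1}<N$. Distinct monomials of $F$ then remain distinct under the substitution. The ideal is not principal, since it is proper and has two coprime generators. Hence both entries of $KF$, and of $KPa$, are nonzero. So iteration $i+1$ ends by time $(i+1)N<N^2$, and amounts to dividing one entry of $KF$ by one of its monomials. This proves the claim for $i+1$, and the bound follows.
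\end{Ex}

\begin{thebibliography}{99}
\bibitem{Cunningham} W. H. Cunningham, Improved bounds for matroid partition and intersection algorithms, {\em SIAM J. Comput.} 15 (1986), 948--957.
\bibitem{Frank} A. Frank, A weighted matroid intersection algorithm, {\em J. Algorithms} 2 (1981), 328--336.
\bibitem{FH} H. Furue and H. Hirai, On a weighted linear matroid intersection algorithm by deg-det computation, arXiv:1908.11529.
\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, {\em Theoret. Comput. Sci.} 24 (1983), 239--277.
\bibitem{Hirai} H. Hirai, Computing the degree of determinants via discrete convex optimization on Euclidean buildings, {\em SIAM J. Appl. Algebra Geom.} 3 (2019), 523--557.
\bibitem{HI} H. Hirai and M. Ikeda, A cost-scaling algorithm for computing the degree of determinants, arXiv:2008.11388.
\bibitem{HIOS} H. Hirai, Y. Iwamasa, T. Oki, and T. Soma, Algebraic combinatorial optimization on the degree of determinants of noncommutative symbolic matrices, arXiv:2310.15502.
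\bibitem{Murota} K. Murota, Computing the degree of determinants via combinatorial relaxation, {\em SIAM J. Comput.} 24 (1995), 765--796.
\bibitem{Oki} T. Oki, Computing valuations of the Dieudonn\'e determinants, arXiv:1907.04512.
\bibitem{RBG} L. R\'onyai, L. Babai, and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, {\em J. Amer. Math. Soc.} 14 (2001), 717--735.
\end{thebibliography}
\end{document}
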